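# THE IMPLICIT BIAS OF MIRROR DESCENT ON NONSEPARABLE DATA: MOMENTUM AND THE SOFT MARGIN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On separable data, any fixed momentum makes mini-batch normalized mirror descent (NMD) select the same classifier as its full-batch version. We determine what the method selects on nonseparable data when errors are rare. It no longer minimizes the cross entropy on which it is trained. With momentum $\beta$ and batch size $s$, it approximately maximizes an explicit log-concave objective: the expected soft margin of a support vector machine whose slack budget is exponentially distributed with mean $\log(1/\beta)/s$. We prove this for normalized, well-spread inputs, from every initialization. Momentum and batch size set only the scale of the maximizer, whose direction can differ from the full-batch one. If a fraction $\varepsilon\to0$ of the labels of a separable multiclass problem is corrupted, the learned logits have order $1/\varepsilon$ instead of $\log(1/\varepsilon)$. The loss then settles between $\log 2$ and $1$ times $\log(1/\beta)/s$, although the optimal loss tends to zero. A loss floor also holds for homogeneous networks that keep a margin on the clean data.

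## 1 INTRODUCTION

The theory of implicit bias asks which solution an optimizer selects. For cross entropy on separable data, the usual answer is a max-margin classifier in a geometry determined by the optimizer (Soudry et al., 2018; Gunasekar et al., 2018; Lyu & Li, 2020; Sun et al., 2023).

Many current optimizers average mini-batch gradients with a fixed momentum and then normalize the average. Anonymous (2026) analyzed this scheme for mirror descent. Without momentum, mini-batch NMD can have diverging loss. With any fixed $\beta\in(0,1)$ and any batch size, it recovers the full-batch max-margin direction. The reason is that momentum acts as a positive reweighting of the samples, and a hard margin does not depend on sample weights.

That explanation needs exact separability. Once a few labels are wrong, the weights matter, and they depend on the iterate. Anonymous (2026) leaves this case open, which raises two questions:

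*What does NMD with **fixed momentum** optimize on **nonseparable** data?*
*Does momentum still undo the effect of **mini-batch sampling**?*

We answer both when errors are rare. Let $u_W$ be the margin of a random sample under the weights $W$. The objective selected by NMD is

$$
Z(W):=\int_0^\infty \exp\big(-N\,\mathbb E\,(m-u_W)^+\big)\,dm,\qquad N:=\frac{s}{\log(1/\beta)}. \tag{1}
$$

It contains the hinge loss, which appears nowhere in the algorithm.

**Contributions.**

1. We show that NMD maximizes $Z$ up to a relative error that is a power of the optimal hinge risk (Theorem 1). The bound is uniform over a nonparametric class of distributions. With more than two classes it has one extra term, which accounts for ties between wrong classes.
2. For separable multiclass data with a small contamination, we show that the extra term vanishes and identify the limit of the last iterate (Theorem 2). Its direction does not depend on $\beta$ or $s$, and it can differ from the full-batch direction (Proposition 2). For label noise we compute the limiting loss exactly (Corollary 1).
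3. We show that the loss floor extends to homogeneous networks (Theorem 3). It also occurs in a correctly specified logistic model, where NMD learns a signal strength of order $\rho^2$ when the truth is $\rho$ (Proposition 3).

## 2 RELATED WORK

**Normalized methods on separable data.** Fan et al. (2025) prove margin maximization for full-batch normalized steepest descent, and Gronich & Vardi (2026) treat momentum methods on smooth homogeneous networks. With mini-batches, Baek et al. (2026) and Li et al. (2026) obtain approximate max-margin guarantees for large momentum, along with examples of a changed bias. Exact convergence for NMD with momentum is established by Anonymous (2026); see also arXiv:2612.14387. From Anonymous (2026) we borrow the device of evaluating all past gradients at the current iterate. Positivity of the resulting sample weights suffices there, whereas we must compute them.

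**Nonseparable data and normalization bias.** Gradient descent minimizes the logistic risk on arbitrary data (Ji & Telgarsky, 2019). Rescaling stochastic gradients is known to create a bias, as in the rare-gradient example of Reddi et al. (2018) and the clipping lower bounds of Koloskova et al. (2023). Cutkosky & Mehta (2020) remove the bias of normalized SGD by letting $\beta\to1$. These works bound the bias or exhibit it on examples. To our knowledge, the objective that replaces cross entropy at fixed $\beta$ has not been identified before.

**Soft margins and proof tools.** The multiclass hinge loss is due to Crammer & Singer (2001). Cotter et al. (2012) study margin maximization under a slack budget, and Sollich (2002) uses an exponentiated hinge loss as a likelihood. Domination of a sum by its largest term is classical (Darling, 1952). Our last step combines standard averaging (Kushner & Yin, 2003) with a Bregman argument of the kind used by Zhou et al. (2017).

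## 3 PRELIMINARIES

**Notations.** We write $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$. The Frobenius inner product is $\langle\cdot,\cdot\rangle$, the standard basis vectors are $e_l$, and the rows of $W$ are $w_l$.

**Setup.** A sample $\xi=(x,y)\in\mathbb R^d\times[k]$, with $k\ge2$, has law $\mu$. Adding one vector to all rows of $W$ changes no prediction, so we work in $\mathcal W:=\{W\in\mathbb R^{k\times d}:\sum_l w_l=0\}$. For $l\ne y$ put $A_l:=(e_y-e_l)x^\top$. The margin and the cross entropy are

$$
u_W(\xi):=\min_{l\ne y}\langle A_l,W\rangle,\qquad \ell(W;\xi):=\log\Big(1+\sum_{l\ne y}e^{-\langle A_l,W\rangle}\Big),
$$

and $\mathcal L(W):=\mathbb E\,\ell(W;\xi)$. The gradient factors as $-\nabla\ell=\sigma_Wz_W$. Here $\sigma_W\in(0,1)$ is the softmax probability of the wrong classes, and $z_W=\sum_{l\ne y}q_lA_l$ for the probability vector $q_l\propto e^{-\langle A_l,W\rangle}$.

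**Mirror descent.** The potential is $\psi=\|\cdot\|^L$ for a norm on $\mathcal W$ and some $L\ge2$. We require $\psi$ and its conjugate $\psi^*$ to be $C^2$ away from the origin, as they are in Anonymous (2026). The dual norm is $\|\cdot\|_*$, and $D_\psi(U,W):=\psi(U)-\psi(W)-\langle\nabla\psi(W),U-W\rangle$. Let $\widehat g_t$ be the average gradient at $W_t$ over a batch of size $s$. For fixed $\beta\in(0,1)$, NMD with momentum is

$$
M_t=\beta M_{t-1}+(1-\beta)\widehat g_t,\qquad \nabla\psi(W_{t+1})=\nabla\psi(W_t)-\eta_t\frac{M_t}{\|M_t\|_*}, \tag{2}
$$

with $M_{-1}=0$, arbitrary $W_0$, and the convention $0/0=0$. We write $\lambda:=\log(1/\beta)$, so that $N=s/\lambda$.

**Assumptions.**

**Assumption 1.** *Almost surely, $\|A_l\|_*=1$ for all $l\ne y$.*

For Frobenius and Schatten potentials this says that the inputs lie on a sphere. Any radius can be accommodated by rescaling $\psi$.

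**Assumption 2.** *Each class has probability at least $1/K$. For every Euclidean unit vector $v$, the variable $\langle v,x\rangle$ has density at most $K$, and $\mathbb E\operatorname{dist}(x,\mathbb Rv)^{-12}\le K$.*

The conditions on $x$ hold for any bounded density on a sphere in dimension $d\ge14$.

**Assumption 3.** *For every nonzero $W\in\mathcal W$, we have $\mathbb P(u_W<0)>0$.*

**Assumption 4.** *The step sizes are $\eta_t=\eta_0t^{-a}$ for $t\ge1$, with $\eta_0>0$ and $0<a\le1$. All samples in all batches are independent with law $\mu$.*

## 4 MAIN RESULTS

We first treat general distributions, then contaminated separable data, and finally homogeneous networks. The proofs are in Appendices B and C.

### 4.1 Implicit Objective of NMD on General Data

Let $H_W(m):=\mathbb E(m-u_W)^+$ be the average slack needed to reach margin $m$. The soft margin with budget $b$ is $\max\{m:H_W(m)\le b\}$. If $b$ is exponential with mean $1/N$, the positive part of this margin has expectation $Z(W)$. We therefore call $Z$ the *expected soft margin*. Define

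$$
Z^\star:=\max_WZ(W),\qquad \kappa(W):=\inf_{t>0}\mathbb E(1-tu_W)^+,\qquad \kappa:=\min_W\mathbb E(1-u_W)^+ .
$$

The optimal hinge risk $\kappa$ measures the distance from separability.

**Proposition 1.** *Under Assumptions 1 and 3, $Z$ is continuous, log-concave, and vanishes at infinity. Its maximizers are $1/N$ times those for $N=1$. Moreover,*

$$
Z(W)\le\frac1{N\kappa(W)},\qquad \frac1{eN\kappa}\le Z^\star\le\frac1{N\kappa}. \tag{3}
$$

The sample weight associated with $Z$ is

$$
\omega_W(\xi):=N\int_{u_W(\xi)^+}^\infty e^{-G_W(m)}\,dm,\qquad G_W(m):=N\,\mathbb E(m-u_W^+)^+ . \tag{4}
$$

When $k\ge3$, the norm of $z_W$ falls noticeably below one if two wrong classes have nearly equal scores. We measure this by

$$
\zeta(\theta):=\sup\Big\{\mathbb E\big[(\omega_W+u_U^-)(1-\|z_W\|_*)\big]:\ Z(W),Z(U)\ge\theta Z^\star\Big\}.
$$

For two classes, $\zeta\equiv0$.

**Theorem 1.** *Suppose that Assumptions 1 to 4 hold. There is a constant $C$, depending only on $\beta,s,k,d,K,\psi$, with the following property. If*

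$$
\delta:=C\big(\kappa^{1/12}+\zeta(1/C)^{1/2}\big)<1
$$

*and $\widehat W$ maximizes $Z$, then almost surely*

$$
\liminf_{T\to\infty}\frac{\sum_{t<T}\eta_tZ(W_t)}{\sum_{t<T}\eta_t}\ge(1-\delta)Z^\star, \tag{5}
$$

$$
\limsup_{T\to\infty}D_\psi(\widehat W,W_T)\le\max\big\{D_\psi(\widehat W,W):Z(W)\ge(1-\delta)Z^\star\big\}. \tag{6}
$$

*Both bounds also hold when batches are drawn uniformly with replacement from a training set of $n$ independent samples of $\mu$, for all $n$ above an almost surely finite threshold.*

By (3), any $W$ with $Z(W)\ge(1-\delta)Z^\star$ satisfies $\kappa(W)\le e\kappa/(1-\delta)$. Up to scale, NMD therefore solves the support vector machine problem within a factor close to $e$. Changing $\beta$ or $s$ rescales the target $\widehat W$ without rotating it.

**Why the soft margin appears.** The following explanation is informal. A sample of age $j$ contributes about $\exp(-u_W^+-\lambda j)$ to the buffer. Call $u_W^++\lambda j$ its level. When errors are rare, the lowest levels are far apart, so one sample determines the normalized update. The probability that no level lies below $m$ is about $e^{-G_W(m)}$. Summing over ages gives the weight (4), so the mean update is close to $\mathbb E[\omega_W\nabla u_W]$. This field equals $e^{NH_W(0)}\nabla Z(W)$.

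### 4.2 Implicit Bias of NMD on Nearly Separable Data

Let $\mu_\varepsilon:=(1-\varepsilon)\mu_0+\varepsilon\nu$, where $\mu_0$ is clean and $\nu$ is a contamination. Define

$$
\gamma_0(V):=\min_{\xi\in\operatorname{supp}\mu_0}u_V(\xi),\qquad P(V):=\mathbb E_\nu u_V^-,\qquad Z_0(V):=\int_0^{\gamma_0(V)^+}e^{-\mathbb E_\nu(m-u_V)^+}dm .
$$

The set $\mathcal V:=\arg\max Z_0$ depends only on $\mu_0$ and $\nu$.

**Theorem 2.** *Let $k\ge2$. Suppose that $\mu_0$ and $\mu_{1/2}$ satisfy Assumptions 1 and 2, that $\mu_{1/2}$ satisfies Assumption 3, and that $\gamma_0(V)>0$ for some $V$. Fix $\beta$ and $s$, and let $\varepsilon\to0$.*

(i) ***Mini-batch NMD.*** *Under Assumption 4 with $\mu=\mu_\varepsilon$, almost surely*

$$
\limsup_{T\to\infty}\operatorname{dist}(N\varepsilon W_T,\mathcal V)\le o(1),
$$

*where the right side is deterministic.*

(ii) ***Full-batch target.*** *If $W^{\rm ce}_\varepsilon$ minimizes $\mathcal L$, then $W^{\rm ce}_\varepsilon/\log(1/\varepsilon)$ is bounded, and its limit points minimize $P$ on $\{\gamma_0\ge1\}$. Also $\min\mathcal L=O(\varepsilon\log(1/\varepsilon))$.*

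We call $\nu$ *label noise* if, for $\nu$-almost every $(x,y)$, there is a label $y'\ne y$ with $(x,y')\in\operatorname{supp}\mu_0$. The corruption may depend on both the input and the class.

**Corollary 1.** *In Theorem 2, let $\nu$ be label noise and put $\varrho:=\max\{\gamma_0(V)/P(V):\gamma_0(V)>0\}$. Then $\varrho\in(0,1]$, the directions in $\mathcal V$ are those attaining $\varrho$, and almost surely*

$$
\limsup_{T\to\infty}\left|\mathcal L(W_T)-\frac{\log(1+\varrho)}{\varrho}\cdot\frac{\log(1/\beta)}{s}\right|\le o(1). \tag{7}
$$

**Effect of momentum.** The factor $\log(1+\varrho)/\varrho$ always lies in $[\log2,1)$. The limiting loss is therefore set almost entirely by the optimizer, and it persists although the step sizes and the noise rate tend to zero. Under label noise, the two parts of Theorem 2 give the same set of directions at exponentially different scales. Under other contaminations the directions can differ too (Proposition 2).

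### 4.3 Loss Floor in Homogeneous Networks

Now let $W$ be the parameter vector of a network, with $\psi$ as above. Replace $\langle A_l,W\rangle$ by the score difference $m_l(W;\xi)$ in the definitions of $u_W$, $\ell$ and $\gamma_0$. Suppose that backpropagation returns vectors $g_l$ for $m_l$ with

$$
\langle g_l,W\rangle=D\,m_l,\qquad\|g_l\|_*\le D\|W\|^{D-1}, \tag{8}
$$

where $D\ge1$. After rescaling $\psi$, this covers ReLU networks of depth $D$ without biases on bounded inputs.

**Theorem 3.** *Suppose that (8) holds, that $\nu$ is label noise, and that Assumption 4 holds for $\mu_\varepsilon$. Let $\gamma\in(0,1]$ satisfy*

$$
0<N\varepsilon\Big(\lambda+\log\frac{8s}{\gamma(1-\beta)}\Big)\le\frac\gamma{30}.
$$

*Almost surely on the event that $\|W_t\|\ge1$ and $\gamma_0(W_t)\ge\gamma\|W_t\|^D$ for all large $t$,*

$$
\liminf_{T\to\infty}\|W_T\|^D\ge\frac{\gamma}{6N\varepsilon},\qquad\liminf_{T\to\infty}\mathcal L(W_T)\ge\frac{\gamma^2}{6}\cdot\frac{\log(1/\beta)}s .
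$$

Assumptions 1 to 3 are not needed here. In particular, $\mu_\varepsilon$ may be a finite training set.

## 5 EXAMPLES

Take $k=2$, $d\ge14$ and the Frobenius norm. Identify $\mathcal W$ with $\mathbb R^d$, so that $u_W=\langle W,z\rangle$ for a unit vector $z$, the rescaled input multiplied by its label $\pm1$.

**A different direction.** No fixed momentum or batch size restores the full-batch classifier in general.

**Proposition 2.** *There are $\mu_0,\nu$ as in Theorem 2 and an angle $\theta_0>0$ with the following property. For every $\beta\in(0,1)$, every $s\ge1$ and all sufficiently small $\varepsilon$, the angle between $W_T$ and $W_\varepsilon^{\rm ce}$ almost surely exceeds $\theta_0$ for all large $T$.*

**A correctly specified model.** Let the input $x$ be uniform on the unit sphere, with label $+1$ having probability $1/(1+e^{-\rho x_1})$. The loss is minimized at $\rho e_1$, where it is $O(1/\rho)$. Let $p$ be the density of $x_1$, and put

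$$
J(b):=\int_{\mathbb R}\frac{(b-r)^+}{1+e^{-r}}\,dr,\qquad\tau_\star:=\arg\max_{\tau>0}\ \tau\int_0^\infty e^{-\tau J(b)}\,db .
$$

**Proposition 3.** *Let $t_\rho:=\tau_\star\rho^2/(2Np(0))$. Under Assumption 4, as $\rho\to\infty$, almost surely*

$$
\limsup_{T\to\infty}\|W_T/t_\rho-e_1\|\le o(1),\qquad\liminf_{T\to\infty}\mathcal L(W_T)\ge\frac{\pi^2\tau_\star}{12N}-o(1).
$$

## 6 CONCLUSION

On nonseparable data with rare errors, NMD with fixed momentum optimizes the expected soft margin in place of the cross entropy. The ratio $\log(1/\beta)/s$ acts as a slack budget. It fixes the scale of the logits and, under label noise, the final loss.

Theorem 1 needs normalized inputs and small $\kappa$, and we have not optimized its exponent or tracked its constant. For $k\ge3$ we show that the tie term vanishes only in the contamination model. For networks we prove a conditional lower bound and do not identify an objective. Random reshuffling, unequal input norms and the crossover at $N\kappa\approx1$ remain open.

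# APPENDIX

## A TECHNICAL FOUNDATIONS

Assumptions 1 to 4 are in force in Appendices A and B. The positive constants $c,C$ may change from line to line and depend only on $\beta,s,k,d,K,\psi$. A subscript $\mu$ marks further dependence on the data. We drop $W$ from the notation when it is fixed. We use two classical results.

- **Prékopa (1973).** If $f$ is log-concave on $\mathbb R^2$, then $t\mapsto\int f(t,m)\,dm$ is log-concave.
- **McDiarmid (1989).** Suppose that a function of $n$ independent variables changes by at most $b$ when one variable changes. Then it deviates from its mean by more than $t$ with probability at most $2e^{-2t^2/(nb^2)}$.

### A.1 Loss and Soft-Margin Geometry

**Lemma A.1.** *Let $v:=-\log\sigma_W>0$. Then $u^+-\log k\le v\le u^++\log2$ and $c\le\|z\|_*\le1$. Moreover,*

$$
\langle z_W,U-W\rangle\ge u_U-u_W-\log k,\qquad 1-\|z_W\|_*\le2\sum_{l\ne l'}e^{-|\langle w_l-w_{l'},x\rangle|}. \tag{A.1}
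$$

*Proof.* The sum $S=\sum_{l\ne y}e^{-\langle A_l,W\rangle}$ lies in $[e^{-u},ke^{-u}]$, and $v=\log(1+1/S)$. This gives the bounds on $v$. Row $y$ of $z$ equals $x$, and $c\le\|x\|_2\le C$ by Assumption 1. This gives $\|z\|_*\ge c$, and convexity gives $\|z\|_*\le1$.

Next, $\langle z_W,U\rangle\ge u_U$, while $\langle z_W,W\rangle=-\log S-\sum_lq_l\log q_l\le u_W+\log k$. Finally, $\|z\|_*\ge2\max_lq_l-1$, which gives the last bound. □

Define

$$
F(m):=\mathbb P(u\le m),\quad\Lambda:=\int_0^\infty e^{-G},\quad\bar\Lambda:=1+\Lambda,\quad b:=N\,\mathbb Eu^-,\quad\Delta:=\log(Z^\star/Z).
$$

The function $G$ is convex and vanishes for $m\le0$. For $m\ge0$, its right derivative is $NF$ and $NH=b+G$. Hence

$$
Z=e^{-b}\Lambda,\qquad\Lambda\le\frac1{NF(0)},\qquad\Lambda\le\|W\|+\frac1N. \tag{A.2}
$$

By Assumption 3 and compactness, $\mathbb Eu_W^-\ge c_\mu\|W\|$. Since $u_W^-\le\|W\|$, it follows that $F(0)\ge c_\mu$. Thus

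$$
b(W)\ge Nc_\mu\|W\|,\qquad\sup_W\Lambda(W)<\infty. \tag{A.3}
$$

**Lemma A.2.** *For every $W$:*

(i) *$e^{-G(m)}\le e^{1-m/(e\Lambda)}$ for all real $m$.*

(ii) *$\mathbb E\omega=1$, $\mathbb E[\omega(u^+)^2]\le C\Lambda^2$, and $\omega\le N\Lambda$ with equality on $\{u\le0\}$.*

(iii) *$b\le2\Delta+2\log2$.*

(iv) *If $\Lambda\ge C$, then $\|w_l-w_{l'}\|_2\ge c\Lambda$ for all $l\ne l'$, and $u$ has density at most $C/\Lambda$.*

*Proof.* (i) Since $me^{-G(m)}\le\Lambda$, we have $G(e\Lambda)\ge1$. Convexity gives $G(m)\ge m/(e\Lambda)$ for $m\ge e\Lambda$. For smaller $m$ the claim is trivial.

(ii) By Fubini, $\mathbb E\omega=\int_0^\infty G'e^{-G}=1$. Likewise, $\mathbb E[\omega(u^+)^2]\le\int_0^\infty m^2G'e^{-G}=\int_0^\infty2me^{-G}\le C\Lambda^2$. The last claim is immediate from (4).

(iii) As $NH\ge b$, we have $Z^\star\ge Z(W/2)=\frac12\int_0^\infty e^{-NH_W/2}\ge\frac12e^{b/2}Z(W)$.

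(iv) On class $l$, we have $u\le R:=C\|w_l-w_{l'}\|_2$. Thus $G(m)\ge N(m-R)/K$, and so $\Lambda\le R+K/N$. The margin always equals one of the variables $\langle w_l-w_{l'},x\rangle$, each of which has density at most $K/\|w_l-w_{l'}\|_2$. □

**Lemma A.3.** *For a bounded random variable $f(\xi)$, let $Z[f]$ be (1) with $f$ in place of $u_W$. Then $Z[\cdot]$ is nondecreasing and log-concave, and*

$$
\mathbb E[\omega_W(f-u_W)]\ge\Lambda(W)\log\big(Z[f]/Z(W)\big). \tag{A.4}
$$

*Proof.* Monotonicity is clear. If $f_t$ is affine in $t$, then $\mathbf 1\{m\ge0\}\exp(-N\mathbb E(m-f_t)^+)$ is log-concave in $(t,m)$. Prékopa's theorem makes $\log Z[f_t]$ concave. For $f_t=u_W+t(f-u_W)$, dominated convergence gives

$$
\frac{d}{dt}Z[f_t]\Big|_{t=0}=N\int_0^\infty\mathbb E\big[(f-u_W)\mathbf 1\{u_W<m\}\big]e^{-b-G(m)}dm=e^{-b}\,\mathbb E[\omega_W(f-u_W)].
$$

Divide by $Z(W)=e^{-b}\Lambda$ and use concavity on $[0,1]$. □

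### A.2 The Frozen Buffer

Fix $W$. Take independent samples $\xi_i\sim\mu$, with $s$ indices $i$ of each age $j(i)=0,1,2,\dots$. Define the levels, the frozen buffer and the mean update by

$$
Y_i:=v(\xi_i)+\lambda j(i),\qquad B(W):=\sum_ie^{-Y_i}z(\xi_i),\qquad h(W):=\mathbb E\frac{B}{\|B\|_*}.
$$

Let $Y:=\min_iY_i$ and $Y^i:=\min_{i'\ne i}Y_{i'}$. The following variables measure crowding and cancellation near the lowest level:

$$
\Xi^i:=\sum_{i'\ne i}e^{Y^i-Y_{i'}}\ge1,\qquad\Gamma^i:=\frac{e^{-Y^i}}{\|B\|_*}.
$$

Define $\Xi$ and $\Gamma$ in the same way with no index omitted. We write $\mathbb E_{i,\xi}$ for expectation with $\xi_i$ fixed to $\xi$, and put $c_0:=\lambda+\log k$.

**Lemma A.4.**

(i) *$\mathbb P(Y^i>m)\le e^{-G(m-c_0)}$. The probability that at most two levels lie in $(-\infty,m]$ is at most $e^{2-G(m-c_0)/2}$. For $m\ge0$, both bounds are at most $Ce^{-cm/\bar\Lambda}$.*

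(ii) *$\mathbb EY\ge\Lambda-C$.*

(iii) *$\mathbb E(\Xi^i)^{120}\le C\bar\Lambda$ and $\mathbb E_{i,\xi}(\Gamma^i)^{12}\le C\bar\Lambda$. The same bounds hold for $\mathbb E\Xi^{120}$ and $\mathbb E\Gamma^{12}$. In particular, $B\ne0$ almost surely.*

*Proof.* (i) The probabilities $p_j:=\mathbb P(v+\lambda j\le m)$ are nonincreasing in $j$. Comparing sums with integrals and using Lemma A.1, we get

$$
s\sum_{j\ge1}p_j\ge N\mathbb E(m-\lambda-v)^+\ge G(m-c_0),\qquad s\sum_{j\ge0}p_j\le G(m+c_0).
$$

Omitting one index removes at most $p_0$ from the total, so $1-p\le e^{-p}$ gives the first bound. If $X$ counts the levels in $(-\infty,m]$, then $\mathbb P(X\le2)\le e^2\mathbb Ee^{-X}\le e^{2-\mathbb EX/2}$. The last claim follows from Lemma A.2(i).

(ii) Let $m\ge0$ and $m':=m+c_0$. We have $1-p\ge e^{-p}(1-p^2)$ and $p_j\le F(m')$. Therefore

$$
\mathbb P(Y>m)\ge e^{-G(m')}\big(1-F(m')G(m')\big).
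$$

Integrate over $m$ and use $\int_0^\infty FGe^{-G}=1/N$.

(iii) For an integer $n\ge0$, let $X_n:=\sum_{i'}e^{n-Y_{i'}}\mathbf 1\{Y_{i'}\ge n\}$. This is a sum of independent $[0,1]$ variables whose total mean is at most $s/(1-\beta)$. Hence $\mathbb Ee^{X_n}\le C$. Since $\Xi^i\le eX_{\lfloor Y^i\rfloor}$, Cauchy–Schwarz and (i) give

$$
\mathbb E(\Xi^i)^{120}\le C\sum_{n\ge0}\mathbb P(Y^i\ge n)^{1/2}\le C\bar\Lambda .
$$

Now fix $i'\ne i$ and condition on all samples except $\xi_{i'}$. Each of the $k$ rows of $B-e^{-Y_{i'}}z(\xi_{i'})$ then lies on a fixed line through the origin. Looking at row $y_{i'}$ of $B$, we see that $\|B\|_*$ is at least $ce^{-Y_{i'}}$ times the distance from $x_{i'}$ to the nearest of these lines. By Assumption 2, the conditional expectation of $(e^{-Y_{i'}}/\|B\|_*)^{12}$ is at most $C$.

The index $i'$ can attain $Y^i$ only if all levels other than those of $i$ and $i'$ exceed $\lambda j(i')$. This event does not involve $\xi_{i'}$, and by (i) it has probability at most $Ce^{-cj(i')/\bar\Lambda}$. Summing over $i'$ proves the bound for $\Gamma^i$. The same arguments apply with no index omitted. □

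The weight that the algorithm actually gives to a sample is

$$
\widehat\omega_W(\xi):=\sum_i\mathbb E_{i,\xi}\frac{e^{-Y_i}}{\|B\|_*}.
$$

The next result compares it with (4).

**Proposition A.1.** *We have $h(W)=\mathbb E[\widehat\omega z]$ and $\mathbb E[\widehat\omega\|z\|_*]\ge1$. There is a function $r\ge0$ such that*

$$
\widehat\omega\|z\|_*\le\omega+r,\qquad r\le C\bar\Lambda^{3/10},\qquad\mathbb Er\le C\bar\Lambda^{-1/10},\qquad\mathbb E[ru^+]\le C\bar\Lambda^{11/12}. \tag{A.5}
$$

*On $\{u\le0\}$,*

$$
\widehat\omega\ge\max\{c,\ N\Lambda-C\log(2\bar\Lambda)\}. \tag{A.6}
$$

*Proof.* The inequality $\mathbb E[\widehat\omega\|z\|_*]\ge1$ is the triangle inequality for $B$. The formula for $h$ follows from Fubini once (A.5) shows that $\widehat\omega$ is bounded.

**One index.** Fix $\xi_i=\xi$ and put $Q_i:=e^{-Y_i}\|z(\xi)\|_*/\|B\|_*$. If $Y^i\le Y_i$, then $Q_i\le e^{Y^i-Y_i}\Gamma^i$. In all cases, the triangle inequality gives $Q_i\le1+\Xi^i\Gamma^i$. Since $\Gamma^i=e^{Y_i-Y^i}Q_i/\|z(\xi)\|_*$, applying this bound twice gives

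$$
Q_i\le1+Ce^{Y_i-Y^i}\Xi^i(1+\Xi^i\Gamma^i).
$$

We use the last bound when $Y^i>Y_i$. Together, the two cases yield

$$
Q_i\le\mathbf 1\{Y^i>Y_i\}+Ce^{-|Y_i-Y^i|}(\Xi^i)^2(1+\Gamma^i). \tag{A.7}
$$

**Summing over indices.** Define

$$
\phi(\xi):=\int_0^\infty e^{-t}\exp\big(-\tfrac12G(u^+-2c_0-t)\big)\,dt\ \le1 .
$$

By Lemma A.4(i), the indicators in (A.7) contribute at most

$$
s\sum_{j\ge0}e^{-G(v+\lambda j-c_0)}\le N\int_{u^+-2c_0}^\infty e^{-G}\le\omega+C\phi .
$$

For the other terms, put $\pi_i:=\mathbb E_{i,\xi}e^{-|Y_i-Y^i|}$. Since $1/10=1/60+1/12$, Lemma A.4(iii) bounds the $L^{10}$ norm of $(\Xi^i)^2(1+\Gamma^i)$ by $C\bar\Lambda^{1/10}$. Two applications of Hölder's inequality bound the total contribution by

$$
C\bar\Lambda^{1/10}\sum_i\pi_i^{9/10}\le C\bar\Lambda^{1/10}\Big(\sum_i\pi_i\Big)^{4/5}\Big(\sum_i\pi_i^{1/2}\Big)^{1/5}.
$$

We have $\pi_i\le e^{-\lambda j(i)/2}+\mathbb P(Y^i>\lambda j(i)/2)$, so $\sum_i\pi_i^{1/2}\le C\bar\Lambda$.

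To bound $\sum_i\pi_i$, realize all the $Y^i$ from one full configuration independent of $\xi$, and let $Y'$ be its second smallest level. Every $Y^i$ equals $Y$, except possibly one that equals $Y'$. For each real $m$, we have $\sum_je^{-|v+\lambda j-m|}\le Ce^{-(v-m)^+}$. Hence

$$
\sum_i\pi_i\le C\,\mathbb Ee^{-(v-Y')^+}=C\int_0^\infty e^{-t}\,\mathbb P(Y'>v-t)\,dt\le C\phi .
$$

The first two bounds in (A.5) therefore hold with $r:=C\bar\Lambda^{3/10}\phi^{4/5}$.

**Averaging the remainder.** We claim that $\mathbb E\phi\le C\bar\Lambda^{-1/2}$. We may assume that $\Lambda$ is large. Then $F$ is continuous by Lemma A.2(iv), and $F(0)<\Lambda^{-1/2}$ by (A.2). Choose $m_1>0$ with $F(m_1)=\Lambda^{-1/2}$, so that $G(m)\ge N\Lambda^{-1/2}(m-m_1)^+$. For $t\ge0$, splitting at $u=m_1$ and using the density bound gives

$$
\mathbb Ee^{-G(u^+-t)/2}\le\Lambda^{-1/2}+\frac C\Lambda\Big(t+\frac{2\Lambda^{1/2}}N\Big).
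$$

This proves the claim. By Jensen's inequality, $\mathbb Er\le C\bar\Lambda^{3/10-2/5}$.

Lemma A.2(i) also gives $\phi\le Ce^{-cu^+/\bar\Lambda}$. Splitting at $u^+=C\bar\Lambda\log(2\bar\Lambda)$, we obtain $\mathbb E[ru^+]\le C\bar\Lambda^{9/10}\log(2\bar\Lambda)\le C\bar\Lambda^{11/12}$.

**Misclassified samples.** If $u(\xi)\le0$, then $\sigma(\xi)\ge1/2$. Let $\Sigma:=\Xi e^{-Y}\le s/(1-\beta)$ be the total mass of a full configuration. Then

$$
\widehat\omega\ge s\sum_{j\ge0}\mathbb E\frac1{1+2e^{\lambda j}\Sigma}\ge N\,\mathbb E\log\Big(1+\frac1{2\Sigma}\Big).
$$

The right side is at least $c$. It is also at least $N(\mathbb EY-\log(2\mathbb E\Xi))$. Parts (ii) and (iii) of Lemma A.4 now give (A.6). □

Combining (A.5) with Lemmas A.1 and A.2(ii), we obtain the cruder bounds

$$
\widehat\omega\le C\bar\Lambda,\qquad1\le\mathbb E\widehat\omega\le C,\qquad\mathbb E[\widehat\omega u^+]\le C\bar\Lambda. \tag{A.8}
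$$

### A.3 Averaging

Let $\Theta_t:=\nabla\psi(W_t)$ and $B_t:=-sM_t/(1-\beta)$, so that $\Theta_{t+1}=\Theta_t+\eta_tB_t/\|B_t\|_*$. Divide time into blocks $[t_r,t_{r+1})$ of length $n_r:=\lceil t_r^{a/2}\rceil$, starting at $t_1=1$. Let $\alpha_r$ be the sum of the step sizes in block $r$. Then $\alpha_r\to0$, $\sum_r\alpha_r=\infty$, and $\eta_t/\alpha_r\le C/n_r$ within the block.

The map $\nabla\psi^*$ is continuous, $C^1$ off the origin, and homogeneous of degree $1/(L-1)\le1$. It is therefore uniformly continuous. Consequently, $W_t$ moves by a deterministic $o(1)$ amount within a block.

**Lemma A.5.** *For each $\epsilon>0$, almost surely*

$$
\Theta_{t_{r+1}}=\Theta_{t_r}+\alpha_r\big(h(W_{t_r})+E_r\big),\qquad\limsup_r\|E_r\|_*\le\epsilon .
$$

*The same holds when batches are drawn from the empirical law of $n$ independent samples, for all $n$ above an almost surely finite threshold depending on $\epsilon$.*

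*Proof.* Let $\mu'$ be the sampling law and $B'(W)$ its frozen buffer. For $\theta>0$, the maps

$$
f_1(B):=\frac B{\max\{\|B\|_*,\theta\}},\qquad f_2(B):=\Big(1-\frac{\|B\|_*}\theta\Big)^+
$$

are bounded and $(2/\theta)$-Lipschitz, and $\big\|B/\|B\|_*-f_1(B)\big\|_*\le f_2(B)$.

In block $r$, let $\widetilde B_t$ be the buffer built only from the batches of that block, with all gradients evaluated at $W_{t_r}$. Sample gradients are bounded and Lipschitz in $W$, so $\|B_t-\widetilde B_t\|_*\le C\beta^{t-t_r}+o(1)$.

Let $f$ be $f_2$ or a coordinate of $f_1$. Given the past, $\sum_t(\eta_t/\alpha_r)f(\widetilde B_t)$ has mean $\mathbb Ef(B'(W_{t_r}))+o(1)$. Changing one batch changes it by at most $C/(\theta n_r)$. By McDiarmid's inequality and Borel–Cantelli, its deviation from the mean tends to zero almost surely. Thus, for any coupling of $B$ and $B'$,

$$
\limsup_r\|E_r\|_*\le2\sup_W\mathbb P(\|B(W)\|_*<\theta)+\frac4\theta\sup_W\mathbb E\|B(W)-B'(W)\|_* .
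$$

We have $\|B\|_*=e^{-Y}/\Gamma$. By Lemma A.4 and (A.3), the first term tends to zero with $\theta$. The second term is zero when $\mu'=\mu$.

Empirical laws converge weakly almost surely. Hence, for any $\tau>0$ and all large $n$, we can couple $\mu$ and $\mu'$ so that $y=y'$ and $\|x-x'\|_2\le\tau$ outside an event of probability $\tau$. By Assumption 2, outside a further event of probability $C\sqrt\tau$, the segment $[x,x']$ stays at distance at least $\sqrt\tau$ from every hyperplane $(w_l-w_{l'})^\perp$ with $w_l\ne w_{l'}$. Along this segment, the derivative of the softmax probability $p_l$ satisfies

$$
\Big|\sum_{l'}p_lp_{l'}\langle w_l-w_{l'},x'-x\rangle\Big|\le\sum_{l'}\tau\|w_l-w_{l'}\|_2\,e^{-\sqrt\tau\|w_l-w_{l'}\|_2}\le k\sqrt\tau .
$$

So $\sup_W\mathbb E\|B-B'\|_*\le C\sqrt\tau$. Choose $\theta$ first and then $\tau$. □

## B PROOFS OF THE RESULTS FOR GENERAL DATA

### B.1 Proof of Proposition 1

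Continuity follows from dominated convergence, and decay at infinity follows from (A.2) and (A.3). Since $u_W$ is concave in $W$, Lemma A.3 gives log-concavity. Displaying the dependence on $N$, a change of variables gives $Z_N(W)=Z_1(NW)/N$, which proves the claim about maximizers.

The inequality $H_W(m)\ge m\kappa(W)\ge m\kappa$ gives both upper bounds in (3). For the lower bound, let $V$ attain $\kappa$ and put $m_0:=1/(N\kappa)$. Then $NH_{m_0V}(m)\le1$ for $m\le m_0$, so $Z(m_0V)\ge m_0/e$. □

### B.2 Proof of Theorem 1

We allow approximate maximizers as comparators, because Theorem 2 needs them. For $\delta_0\ge0$ and a sufficiently large constant $C_1\ge2$, put

$$
\delta:=C_1\big(\delta_0+\kappa^{1/12}+\zeta(1/C_1)^{1/2}\big),
$$

and assume that $\delta<1$. Then $\delta_0\le1/2$ and $\kappa$ is small. By (3), $Z^\star$ is large.

**Proposition B.1.** *For every $W$, and every $U$ with $Z(U)\ge(1-\delta_0)Z^\star$,*

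$$
\langle h(W),U-W\rangle\ge c\big[(1-\delta/3)Z^\star-Z(W)\big], \tag{B.1}
$$

$$
\langle h(W),U-W\rangle\ge c_\mu\|W\|-C_\mu. \tag{B.2}
$$

*Proof.* Quantities without an argument refer to $W$. Proposition A.1 and (A.1) give

$$
\langle h,U-W\rangle\ge\mathbb E[\widehat\omega(u_U-u_W-\log k)]. \tag{B.3}
$$

By Lemma A.2(iii), $b(U)\le4\log2$. Hence $\mathbb Eu_U^-\le C$ and $Z^\star/2\le\Lambda(U)\le16Z^\star$. By (A.6) and (A.8), the right side of (B.3) is at least $c\,\mathbb Eu_W^--C\bar\Lambda$. With (A.3), this proves (B.2).

For (B.1), we distinguish two cases using a small constant $c_1$.

**Case 1: $\Lambda\le c_1Z^\star$.** Choose $m_0$ with $G_U(m_0)=1$. Convexity gives $\Lambda(U)\le2m_0$, so $m_0\ge Z^\star/4$. Also $H_U(m_0)=(1+b(U))/N\le C$. Insert $u_U\ge m_0-(m_0-u_U)^+$ into (B.3) and apply (A.8). This gives

$$
\langle h,U-W\rangle\ge m_0-C\bar\Lambda\ge Z^\star/8
$$

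when $c_1$ is small and $Z^\star$ is large. Thus (B.1) holds.

**Case 2: $\Lambda>c_1Z^\star$.** Put $R:=16eZ^\star\log Z^\star$ and $f:=\min\{u_U,R\}$. By Lemma A.2(i),

$$
Z[f]\ge\int_0^Re^{-NH_U}\ge Z(U)-e^2 .
$$

Hence (A.4) gives

$$
\mathbb E[\omega(f-u_W)]\ge\Lambda\big(\Delta-2\delta_0-C/Z^\star\big). \tag{B.4}
$$

We now replace $\omega$ by $\widehat\omega$. Since $\mathbb E[\widehat\omega\|z\|_*]\ge1=\mathbb E\omega$, the first bound in (A.5) implies

$$
\mathbb E(\omega-\widehat\omega)^+\le\mathbb E(\omega-\widehat\omega\|z\|_*)^+\le\mathbb Er,\qquad\widehat\omega-\omega\le Cr+C\omega(1-\|z\|_*).
$$

Let $\zeta':=\mathbb E[(\omega+u_U^-)(1-\|z\|_*)]\le C$, and decompose $f-u_W=f^+-u_U^--u_W^++u_W^-$. The four errors satisfy

$$
\begin{aligned}
\mathbb E[(\omega-\widehat\omega)f^+]&\le CR\,\bar\Lambda^{-1/10},\\
\mathbb E[(\widehat\omega-\omega)u_U^-]&\le C\bar\Lambda^{3/10}+C\Lambda\zeta',\\
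\mathbb E[(\widehat\omega-\omega)u_W^+]&\le C\bar\Lambda^{11/12}+C\Lambda\sqrt{\zeta'},\\
\mathbb E[(\omega-\widehat\omega)u_W^-]&\le Cb\log(2\bar\Lambda).
\end{aligned}
$$

The first three lines use (A.5). The second also uses $\omega\le N\Lambda$, and the third uses Cauchy–Schwarz with Lemma A.2(ii). The fourth uses (A.6).

In this case $\Lambda\ge c_1Z^\star\ge c/\kappa$. Combining the four bounds with (B.3), (B.4) and $\mathbb E\widehat\omega\le C$, we get

$$
\langle h,U-W\rangle\ge\Lambda\Big[\Delta-2\delta_0-C\kappa^{1/12}(1+b)-C\sqrt{\zeta'}\Big].
$$

By Lemma A.2(iii) and the smallness of $\kappa$, the bracket is at least $\Delta/2-C(\delta_0+\kappa^{1/12}+\sqrt{\zeta'})$.

If $\Delta$ exceeds a large constant $\Delta_0$, the bracket is at least one and (B.1) follows. Otherwise $\Lambda=e^bZ\le CZ^\star$, and $\zeta'\le\zeta(1/C_1)$ provided that $C_1\ge e^{\Delta_0}$. Using $\Delta\ge1-Z/Z^\star$, we obtain

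$$
\langle h,U-W\rangle\ge\frac{c_1}2(Z^\star-Z)-\frac C{C_1}\delta Z^\star .
$$

This implies (B.1) when $C_1$ is large. □

**Theorem B.1.** *Let $\mathcal U$ be a nonempty compact set on which $Z\ge(1-\delta_0)Z^\star$. Put $\mathcal D(W):=\min_{U\in\mathcal U}D_\psi(U,W)$ and $\mathcal K:=\{Z\ge(1-\delta)Z^\star\}$. Under either sampling scheme of Theorem 1, almost surely (5) holds and*

$$
\limsup_{T\to\infty}\mathcal D(W_T)\le\max_{\mathcal K}\mathcal D .
$$

*Proof.* There is $\epsilon>0$ such that, for all $W$, all $U\in\mathcal U$ and all $\|E\|_*\le2\epsilon$,

$$
\langle h(W)+E,U-W\rangle\ge c\big[(1-\delta/2)Z^\star-Z(W)\big].
$$

Indeed, (B.2) gives this outside a large ball, and (B.1) gives it inside. Apply Lemma A.5 with this $\epsilon$.

Let $U_r$ attain $\mathcal D(W_{t_r})$. We have $D_\psi(U,W_t)=\psi(U)+\psi^*(\Theta_t)-\langle\Theta_t,U\rangle$. By convexity of $\psi^*$, and since $W_{t_{r+1}}-W_{t_r}\to0$, all large $r$ satisfy

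$$
\begin{aligned}
\mathcal D(W_{t_{r+1}})-\mathcal D(W_{t_r})&\le\langle\Theta_{t_{r+1}}-\Theta_{t_r},W_{t_{r+1}}-U_r\rangle\\
&\le-c\alpha_r\big[(1-2\delta/3)Z^\star-Z(W_{t_r})\big].
\end{aligned}
$$

Summing over $r$ gives (5), because $\mathcal D\ge0$, $\sum_r\alpha_r=\infty$, and $Z$ is uniformly continuous.

A late block that starts outside $\mathcal K$ decreases $\mathcal D$ by at least $c\alpha_r\delta Z^\star/3$. Hence infinitely many blocks start in the compact set $\mathcal K$. Each of these increases $\mathcal D$ by at most $c\alpha_rZ^\star\to0$. So $\limsup_r\mathcal D(W_{t_r})\le\max_{\mathcal K}\mathcal D$. The function $\mathcal D$ is continuous and coercive, so the bound extends to times inside the blocks. □

Theorem 1 is the case $\mathcal U=\{\widehat W\}$ and $\delta_0=0$. □

## C PROOFS OF THE RESULTS FOR NEARLY SEPARABLE DATA

### C.1 Proofs of Theorem 2 and Corollary 1

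Constants in this subsection may depend on $\mu_0$ and $\nu$, but not on $\varepsilon\le1/2$. Each $\mu_\varepsilon$ is a mixture of $\mu_0$ and $\mu_{1/2}$, so it satisfies Assumptions 1 to 3 with a common $K$.

*Proof of part (i).* For $W=V/(N\varepsilon)$, a change of variables gives

$$
N\varepsilon Z(W)=Z_\varepsilon(V):=\int_0^\infty\exp\Big(-\mathbb E_\nu(m-u_V)^+-\frac{1-\varepsilon}\varepsilon\,\mathbb E_{\mu_0}(m-u_V)^+\Big)dm .
$$

The expectation under $\mu_0$ is positive exactly when $m>\gamma_0(V)$. Thus $Z_\varepsilon$ decreases to the continuous function $Z_0$. Since $Z_{1/2}$ vanishes at infinity, Dini's theorem makes the convergence uniform on $\mathcal W$.

Also $\max Z_0>0$. Therefore $Z^\star\asymp1/\varepsilon$, and $\kappa=O(\varepsilon)$ by (3). The set $\mathcal U:=\mathcal V/(N\varepsilon)$ is admissible in Theorem B.1 with $\delta_0\to0$.

We next show that $\zeta(1/C_1)\to0$. Let $Z(W),Z(U)\ge Z^\star/C_1$. For small $\varepsilon$, the matrices $V:=N\varepsilon W$ and $N\varepsilon U$ lie in a fixed compact set and have positive clean margin. Since $\Lambda(W)\ge Z(W)\ge c/\varepsilon$, Lemma A.2(iv), (A.1) and the density bound give

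$$
\mathbb E_{\mu_0}(1-\|z_W\|_*)+\mathbb E_\nu(1-\|z_W\|_*)\le C\varepsilon .
$$

By (A.2), $\omega_W+u_U^-\le C/\varepsilon$. The component $\varepsilon\nu$ therefore contributes $O(\varepsilon)$ to $\zeta$.

On the clean support, $u_U^-=0$ and

$$
\varepsilon\,\omega_W\le\int_{\gamma_0(V)}^\infty\exp\Big(-\frac{1-\varepsilon}\varepsilon\,\mathbb E_{\mu_0}(m-u_V)^+\Big)dm .
$$

The right side is continuous in $V$ and decreases to zero. By Dini's theorem it does so uniformly on compact sets. Hence the clean component contributes $o(1)$.

It follows that $\delta\to0$. By uniform convergence, $N\varepsilon\mathcal K$ lies within $o(1)$ of $\mathcal V$. Theorem B.1 and the homogeneity of $D_\psi$ give

$$
\limsup_T\min_{V\in\mathcal V}D_\psi(V,N\varepsilon W_T)\le o(1).
$$

This minimum is a continuous coercive function of $N\varepsilon W_T$ that vanishes only on $\mathcal V$. The claim follows. □

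*Proof of part (ii).* We use $u^-\le\ell\le u^-+\log k$ and $\log(1+e^{-u})\le\ell\le ke^{-u}$. Let $V_1$ minimize $P$ on $\{\gamma_0\ge1\}$, which is possible by (A.3) for $\mu_{1/2}$. Evaluating the loss at $\log(1/\varepsilon)V_1$ gives

$$
\min\mathcal L\le\varepsilon\log(1/\varepsilon)\big(P(V_1)+o(1)\big).
$$

Thus $V_\varepsilon:=W_\varepsilon^{\rm ce}/\log(1/\varepsilon)$ satisfies $\mathbb E_{\mu_0}u_{V_\varepsilon}^-+P(V_\varepsilon)\le P(V_1)+o(1)$. By (A.3) for $\mu_{1/2}$, it is bounded. Every limit point $V$ has $P(V)\le P(V_1)$.

Suppose that $\gamma_0(V)<1$. Then, along the subsequence, $u_{V_\varepsilon}\le1-c$ on a fixed set of positive $\mu_0$-measure, for some $c\in(0,1)$. This forces $\min\mathcal L\ge c'\varepsilon^{1-c}$, a contradiction. □

*Proof of Corollary 1.* If $\gamma_0(V)>0$, every corrupted sample has $u_V\le-\gamma_0(V)$. Hence $P(V)\ge\gamma_0(V)$ and $\mathbb E_\nu(m-u_V)^+=m+P(V)$ for $m\ge0$. It follows that $\varrho\le1$ and

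$$
Z_0(V)=e^{-P(V)}\big(1-e^{-\gamma_0(V)}\big).
$$

For a given value $P(V)=t$, this is largest exactly when $\gamma_0(V)=\varrho t$. The function $e^{-t}(1-e^{-\varrho t})$ has its unique maximum at $t=\log(1+\varrho)/\varrho$. For $V$ near $\mathcal V$, the bounds on $\ell$ above give $\mathcal L(V/(N\varepsilon))=P(V)/N+O(\varepsilon)$. Part (i) now gives (7). □

### C.2 Proof of Theorem 3

Put

$$
R:=\frac\gamma{6N\varepsilon},\qquad j_0:=\Big\lceil\frac1\lambda\Big(R+\log\frac{8s}{\gamma(1-\beta)}\Big)\Big\rceil .
$$

Then $s\beta^{j_0}/(1-\beta)\le\gamma e^{-R}/8$ and $sj_0\varepsilon\le\gamma/5$. Call a time *clean* if its last $j_0$ batches contain no sample from $\nu$. Use the blocks of Section A.3. By McDiarmid's inequality and Borel–Cantelli, the times that are not clean carry at most a fraction $\gamma/5+o(1)$ of the step size in each late block.

Work on the event in the theorem, and consider a late clean time with $\|W_t\|^D\le R$. The increments of $W_t$ are bounded and tend to zero, and $\|W_t\|\ge1$. Thus $\|W_{t-j}-W_t\|/\|W_t\|$ is $O(j)$ and tends to zero for each fixed $j$.

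Let $\Sigma$ be the sum of $\beta^j\sigma$ over the samples of ages $j<j_0$. By (8), the current margins are at most $R$, so $\Sigma\ge e^{-R}/2$. Measure $B_t$ in units of $D\|W_t\|^{D-1}$. By (8):

- The part of age less than $j_0$ has norm at most $(1+o(1))\Sigma$. Its inner product with $W_t/\|W_t\|$ is at least $(\gamma-o(1))\Sigma$.
- The older part has norm at most $(1+o(1))s\beta^{j_0}/(1-\beta)\le(\gamma/4+o(1))\Sigma$.

Consequently, $\langle B_t/\|B_t\|_*,W_t/\|W_t\|\rangle\ge\gamma/2$. At any other time this inner product is at least $-1$.

The dual norm is convex, and its gradient at $\Theta_t$ is $W_t/\|W_t\|$. Over a late block on which $\|W_t\|^D\le R$, it therefore increases by at least

$$
\alpha_r\Big[\frac\gamma2\Big(1-\frac\gamma5\Big)-\frac\gamma5-o(1)\Big]\ge\frac{\gamma\alpha_r}6 .
$$

On every other block, $\|W_t\|\ge R^{1/D}-o(1)$. Since $\|\Theta_t\|_*=L\|W_t\|^{L-1}$ and $\sum_r\alpha_r=\infty$, we obtain $\liminf_T\|W_T\|^D\ge R$.

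Finally, every corrupted sample has loss at least $\gamma_0(W_T)$. Hence $\liminf_T\mathcal L(W_T)\ge\varepsilon\gamma R=\gamma^2/(6N)$. □

### C.3 Proofs of Propositions 2 and 3

*Proof of Proposition 2.* We start with atomic laws for $z$. Let $\mu_0$ be the point mass at $e_1$. Let $\nu$ put mass $1/d$ on $e_2$ and mass $1/(2d)$ on each of $-e_1,-e_2,\pm e_3,\dots,\pm e_d$. The mixture satisfies Assumption 3.

The unique minimizer of $P$ on $\{\gamma_0\ge1\}$ is $e_1$. At $V=te_1$ with $t>0$, the derivative of $\mathbb E_\nu(m-u_V)^+$ in the direction $e_2$ equals $-1/(2d)$ for every $m>0$. So $Z_0$ strictly increases in that direction. The compact set $\mathcal V$ therefore makes a positive angle with $e_1$.

Now spread each atom uniformly over a spherical cap of radius $\tau$, and assign the labels by fair coin flips independent of $z$. The hypotheses of Theorem 2 then hold for small $\tau>0$. Every margin changes by at most $\tau\|V\|$, and (A.3) holds uniformly in small $\tau$. Both solution sets thus stay bounded, and their limit points as $\tau\to0$ solve the atomic problems. Fix $\tau$ so small that the two sets still make a positive angle, and apply Theorem 2. □

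*Proof of Proposition 3.* The vector $z$ has density $2/(1+e^{-\rho z_1})$ relative to the uniform law. Assumptions 1 to 3 hold with $K$ independent of $\rho$. Also $\zeta=0$ and $\kappa\le\mathbb E(1-\rho z_1)^+=O(1/\rho)$. Hence $\delta\to0$ and $Z^\star\ge c\rho$.

For $W=te_1$ with $t>0$, put $\tau:=2Np(0)t/\rho^2$. Then

$$
NH_W(tb/\rho)=\tau\int_{\mathbb R}\frac{(b-r)^+}{1+e^{-r}}\,\frac{p(r/\rho)}{p(0)}\,dr,
$$

which increases to $\tau J(b)$ as $\rho\to\infty$. Thus $2Np(0)Z(te_1)/\rho$, viewed as a log-concave function of $\tau$, converges pointwise to $\tau\int_0^\infty e^{-\tau J}$.

We have $J(0)=\pi^2/12$ and $J(b)\sim b^2/2$, so the limit vanishes as $\tau\to0$ and as $\tau\to\infty$. It is log-concave and analytic, so its maximizer $\tau_\star$ is unique. By concavity of the logarithms, near-maximizers on the axis have $\tau\to\tau_\star$.

Now let $Z(W)\ge(1-\delta)Z^\star$, and let $\theta$ be the angle between $W$ and $e_1$. The set $\{\langle W,z\rangle<0<z_1\}$ has probability at least $\theta/(2\pi)$. By (A.2), $\theta=O(1/\rho)$.

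Averaging $W$ over the rotations that fix $e_1$ projects it onto the axis. By log-concavity, this does not decrease $Z$. Hence $W/t_\rho\to e_1$ uniformly over these near-maximizers, and (6) gives the first claim.

The same averaging does not increase the convex function $\mathbb Eu_W^-=H_W(0)\le\mathcal L(W)$. For the projection of $W_T$, we have $NH(0)=\tau_\star J(0)+o(1)$ by the first claim. This gives the second claim. □
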